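# Complete Monotonicity for the Linear Response Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_1,\dots,\lambda_n$ be the positive eigenvalues of the linear response eigenvalue problem with positive definite matrices $K$ and $M$. The minimization principle of Bai and Li controls the first two derivatives of sums of these eigenvalues. We obtain inequalities of every order. Along any line on which $K$ and $M$ remain definite, $\sum_i e^{-\beta\lambda_i}$ is the Laplace transform of a positive measure for each $\beta>0$. This extends Stahl's theorem, formerly the Bessis–Moussa–Villani conjecture, to a nonsymmetric eigenvalue problem. The same argument extends Heinävaara's derivative inequalities and gives an exact formula for the error in the minimization principle. When $K$ and $M$ increase independently along semi-definite directions, the mixed derivatives of $\sum_i\lambda_i^p$ alternate in sign for every such problem if and only if $|p|\le2$.

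**Mathematics Subject Classification.** Primary 15A42. Secondary 15A22, 26A48, 44A10.

**Key words and phrases.** linear response, minimization principle, definite pencil, completely monotone function, BMV conjecture.

## 1 Introduction

The *linear response (LR) eigenvalue problem* is

$$Hz=\lambda z,\qquad H=\begin{pmatrix}0&K\\ M&0\end{pmatrix},\tag{1.1}$$

where $K$ and $M$ are real symmetric $n\times n$ matrices, here assumed positive definite. Its positive eigenvalues $\lambda_1\le\dots\le\lambda_n$ are the square roots of the eigenvalues of $KM$. They are the excitation energies of the random phase approximation. Bai and Li [1] proved that

$$\sum_{i=1}^k\lambda_i=\frac12\min_{U^{\rm T}V=I_k}\operatorname{trace}(U^{\rm T}KU+V^{\rm T}MV).\tag{1.2}$$

Related principles appear in [3, 15, 20].

Let the data move along a line $(K+tK_1,\,M+tM_1)$, and put $F(t)=\sum_if(\lambda_i(t))$. By (1.2), the sum of the $k$ smallest $\lambda_i(t)$ is concave in $t$. Hence $F''\ge0$ if $f$ is smooth, convex and nonincreasing, and also $F'\le0$ if $K_1,M_1\succeq0$. We ask: *are these the first two members of an infinite sequence of inequalities, and does such a sequence survive when $K$ and $M$ move independently?*

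For the symmetric eigenvalue problem, which is the case $K=M$, $K_1=M_1$, the first question is a famous one. Stahl [19] settled it for $f(x)=e^{-x}$, as conjectured in [2], and Heinävaara [12] for general $f$. Stahl's theorem has since been extended to finite von Neumann algebras [18]. These results concern self-adjoint operators that are affine in $t$, and they do not cover (1.1). In fact, the polynomial form of Stahl's theorem is false for (1.1); see Remark 3.2. Epstein's method [7], developed in [11, 13], controls higher derivatives of certain power sums, such as $\sum_i\lambda_i^p$ with $0<p\le1$. We know of no earlier result for exponentials or general $f$.

We prove four results.

1. We give a formula for $F^{(r)}$ with an explicit nonnegative kernel. If $(-1)^jf^{(j)}\ge0$ for $1\le j\le r$, then $(-1)^rF^{(r)}\ge0$, provided that $r$ is even or $K_1,M_1\succeq0$.

2. For arbitrary symmetric $K_1,M_1$, $\beta>0$ and $1\le k\le n$, the function
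$$\sum_{i_1<\dots<i_k}e^{-\beta(\lambda_{i_1}(t)+\dots+\lambda_{i_k}(t))}$$
is the Laplace transform of a positive measure on the interval where the pair is definite.

3. When $\lambda_k<\lambda_{k+1}$ or $k=n$, we write the error of any trial pair $U,V$ in (1.2) as an exact sum of nonnegative terms.

4. For $(K+sK_1,\,M+tM_1)$ we find a class of eigenvalue sums that are Laplace transforms in $(s,t)$ jointly. For $p>0$, the sum $\sum_i\lambda_i^{-p}$ has this property for all data exactly when $p\le2$. We also determine all powers whose mixed derivatives alternate in sign along semi-definite directions.

The first two results hold for definite Hermitian pencils with a nonsingular indefinite metric, and thus for symplectic eigenvalues too.

Several ideas come from the Hermitian theory. Our kernel is modelled on the density in [12, Theorem 1.7]. Stahl's proof separates points of the spectral curve by the sign of an imaginary part; see [8]. A holomorphic sum over a separated cluster of eigenvalues is used to construct positive measures in [5, Lemma 3.2]. Our Lemma A.1 is in the spirit of Frenkel's formula [9]. The new point is that the required separation needs no definiteness of the metric.

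Section 2 constructs two moment sequences from which the main results in section 3 follow. Section 4 contains concluding remarks, and the longer proofs are in appendix A.

We write $\mathbb C_\pm$ for the open upper and lower half-planes and $x_+=\max\{x,0\}$. Eigenvalues are counted with algebraic multiplicity. For a square matrix $X$, put

$$\Gamma(X)=\frac1{2\pi}\sum_{\xi\in\operatorname{eig}(X)}|\operatorname{Im}\xi|.$$

A function on an open interval or rectangle is called a *Laplace transform* if it equals $\int e^{-x^{\rm T}b}\,d\sigma(b)$ there, for a positive measure $\sigma$ on $\mathbb R$ or $\mathbb R^2$.

## 2 Basic theory and two moment sequences

### 2.1 Basic theory

We work in a more general setting, which will be needed in section 3.4. Assume that

$$A,E,B\in\mathbb C^{N\times N}\text{ are Hermitian},\quad A\succ0,\quad B\text{ is nonsingular with }n\ge1\text{ positive eigenvalues}.\tag{2.1}$$

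Set $H=B^{-1}A$, $H_1=B^{-1}E$ and $\mathbb I=\{t\in\mathbb R:A+tE\succ0\}$. The LR problem is the case

$$A=\begin{pmatrix}M&0\\0&K\end{pmatrix},\qquad E=\begin{pmatrix}M_1&0\\0&K_1\end{pmatrix},\qquad B=\begin{pmatrix}0&I_n\\ I_n&0\end{pmatrix}.$$

Symplectic eigenvalues arise for real $A,E$ and $B={\rm i}\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix}$. The Hermitian problem is the case $B=I$.

For $t\in\mathbb I$, the matrix $H+tH_1$ is similar to the Hermitian matrix $(A+tE)^{1/2}B^{-1}(A+tE)^{1/2}$. By Rellich's theorem [14, Chapter II, §6], its eigenvalues can be labelled as real analytic functions $\ell_1,\dots,\ell_N$ on $\mathbb I$. We take $\ell_1,\dots,\ell_n$ to be the positive ones; the others are negative. The $\ell_j$ extend holomorphically to a disc about $0$, where they remain the eigenvalues of $H+tH_1$.

Fix $1\le k\le n$. The letter $S$ always ranges over the $k$-element subsets of $\{1,\dots,n\}$, and

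$$L_S(t)=\sum_{i\in S}\ell_i(t).$$

**Lemma 2.1.** *For $\zeta\in\mathbb C_-$, the matrix $\zeta H+H_1$ has no real eigenvalue and has exactly $n$ eigenvalues $\mu_1(\zeta),\dots,\mu_n(\zeta)$ in $\mathbb C_-$. Moreover:*

1. *Symmetric polynomials in the $\mu_i(\zeta)$ are holomorphic on $\mathbb C_-$.*
2. *For large $|\zeta|$, the $\mu_i(\zeta)$ are the numbers $\zeta\ell_i(1/\zeta)$, $1\le i\le n$.*
3. *Each $\mu_i(\zeta)$ equals $\alpha\zeta+\gamma$ for some $\alpha>0$ and $\gamma\in\mathbb R$, depending on $i$ and $\zeta$. If $E\succeq0$, then $\gamma\ge0$, and $\ell_i'(0)\ge0$ for $i\le n$.*

*Proof.* If $(\zeta A+E)z=\mu Bz$ with $z\ne0$, then

$$(\operatorname{Im}\zeta)\,z^{\rm H}Az=(\operatorname{Im}\mu)\,z^{\rm H}Bz.$$

So $\mu$ is not real, and $\mu\in\mathbb C_-$ exactly when $z^{\rm H}Bz>0$. In that case we take $\alpha=z^{\rm H}Az/z^{\rm H}Bz$ and $\gamma=z^{\rm H}Ez/z^{\rm H}Bz$.

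No eigenvalue crosses the real axis as $\zeta$ varies. Thus the number of eigenvalues in $\mathbb C_-$ is constant, and item 1 follows from the Riesz projection formula. For large $|\zeta|$ the eigenvalues are $\zeta\ell_j(1/\zeta)$, $1\le j\le N$. Taking $\zeta=-{\rm i}y$ with $y\to\infty$ identifies those in $\mathbb C_-$, and connectedness gives item 2. Along the same ray, $\gamma=\operatorname{Re}\zeta\ell_i(1/\zeta)\to\ell_i'(0)$. □

### 2.2 Two moment sequences

**Theorem 2.1.** *Assume (2.1), and let $a>0$ differ from every $L_S(0)$. There are finite positive measures $\nu_a,\eta_a$ on $\mathbb R$, of compact support, such that*

$$\int b^r\,d\nu_a(b)=\frac{(-1)^r}{(r+1)!}\,\frac{d^r}{dt^r}\sum_S\big(a-L_S(t)\big)_+^{r+1}\Big|_{t=0}\qquad(r\ge0),\tag{2.2}$$

$$\int b^{r-2}\,d\eta_a(b)=\frac{(-1)^r}{(r-1)\,r!}\,\frac{d^r}{dt^r}\sum_S\big(a-L_S(t)\big)_+^{r-1}\Big|_{t=0}\qquad(r\ge2).\tag{2.3}$$

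*If $E\succeq0$, both measures are carried by $[0,\infty)$. If $k=1$, then $d\eta_a(b)=\omega(a,b)\,db$, where*

$$\omega(a,b)=\Gamma\big((aI-H)^{-1}(H_1-bI)\big).\tag{2.4}$$

*Proof.* See appendix A. □

## 3 Derivative inequalities and Laplace transforms

Three facts about Hermitian matrices $\Xi,\Xi_1$ serve as our model.

- If $f^{(r)}\ge0$, then $\operatorname{trace}f(\Xi+t\Xi_1)$ has a nonnegative $r$th derivative, provided that $r$ is even or $\Xi_1\succeq0$ [12, Corollary 1.2].
- The function $\operatorname{trace}e^{-(\Xi+t\Xi_1)}$ is a Laplace transform [19].
- If $\Xi,\Xi_1\succeq0$, the polynomials $\operatorname{trace}(\Xi+t\Xi_1)^m$ have nonnegative coefficients. This is an equivalent form of the second fact [16].

We shall see that the first two have LR counterparts and the third does not.

### 3.1 Derivatives of all orders

**Theorem 3.1.** *Assume (2.1). Let $r\ge2$ and $f\in C^r(0,\infty)$. Suppose that $f^{(j)}(x)\to0$ as $x\to\infty$ for $1\le j<r$, and that $\int_1^\infty a^{r-2}|f^{(r)}(a)|\,da<\infty$. Then $F(t)=\sum_Sf(L_S(t))$ satisfies*

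$$F^{(r)}(0)=\sum_SL_S'(0)^r f^{(r)}(L_S(0))+r(r-1)\int_0^\infty f^{(r)}(a)\int b^{r-2}\,d\eta_a(b)\,da.\tag{3.1}$$

*Proof.* Repeated integration gives, for $1\le j<r$,

$$f^{(j)}(x)=\frac{(-1)^r}{(r-1)!}\int_x^\infty f^{(r)}(a)\,\partial_x^j(a-x)^{r-1}\,da.$$

For a smooth positive function $L$, the chain rule gives $\partial_t^rf(L)=\sum_{j=1}^rc_jf^{(j)}(L)$. The coefficients $c_j$ do not depend on $f$, and $c_r=(L')^r$. The same rule applies to $(a-x)^{r-1}$, whose $r$th derivative vanishes. Therefore, at $t=0$,

$$\partial_t^rf(L)=(L')^rf^{(r)}(L)+\frac{(-1)^r}{(r-1)!}\int_{L(0)}^\infty f^{(r)}(a)\,\partial_t^r(a-L)^{r-1}\,da.$$

Sum over $L=L_S$ and use (2.3). □

Call $f\in C^r(0,\infty)$ *$r$-monotone* if $(-1)^jf^{(j)}\ge0$ for $1\le j\le r$.

**Theorem 3.2.** *Let $r\ge2$.*

1. *Assume (2.1), and let $f$ be $r$-monotone. If $r$ is even or $E\succeq0$, then $F=\sum_Sf(L_S)$ satisfies $(-1)^rF^{(r)}\ge0$ on $\mathbb I$.*
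2. *Conversely, let $f\in C^r(0,\infty)$ with $f(x)=O(x)$ as $x\to\infty$. If $(-1)^rF^{(r)}\ge0$ on $\mathbb I$ for all LR problems with $n=1$ and $K_1,M_1\ge0$, then $f$ is $r$-monotone.*

*Proof.* 1. Replacing $A$ by $A+t_0E$, it suffices to work at $t=0$. Let $c=-\lim_{x\to\infty}f'(x)\ge0$ and $f_0(x)=f(x)+cx$. The derivatives of $f_0$ of orders $1,\dots,r-1$ are monotone and tend to $0$. The integral condition of Theorem 3.1 then holds by Tonelli's theorem. For $f_0$, every term of (3.1) has the sign $(-1)^r$, by Theorem 2.1 and Lemma 2.1. The remaining function $-x$ is the limit, with all its derivatives, of $(e^{-\beta x}-1)/\beta$ as $\beta\to0^+$. That function is covered by the case just proved.

2. Taking $K=M$ and $K_1=M_1=1$ gives $(-1)^rf^{(r)}\ge0$. Suppose $(-1)^{j+1}f^{(j+1)}\ge0$ with $j\ge2$. Then $(-1)^jf^{(j)}$ is nonincreasing. It cannot take a negative value, since $|f|$ would then grow at least like $x^j$. By descending induction $(-1)^jf^{(j)}\ge0$ for $2\le j\le r$, and $f'$ increases to a finite limit $\kappa$.

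Now take $K=K_1=c^2$, $M=1$, $M_1=0$. As $c\to\infty$, we have $F(t)/c\to\kappa\sqrt{1+t}$, and the sign of $r$th differences passes to the limit. Since $(-1)^r\partial_t^r\sqrt{1+t}<0$, we get $\kappa\le0$, and so $f'\le0$. □

**Remark 3.1.** For $k=1$, the kernel (2.4) is carried by the joint range of two Thouless functionals. Indeed, if $\omega(a,b)>0$, then $[\zeta(A-aB)+(E-bB)]z=0$ for some nonreal $\zeta$ and some $z\ne0$. Multiplying by $z^{\rm H}$ gives

$$a=\frac{z^{\rm H}Az}{z^{\rm H}Bz},\qquad b=\frac{z^{\rm H}Ez}{z^{\rm H}Bz}.$$

For example, if $n=1$ and the pair is $(1+t,1-t)$, then $\omega(a,b)=\sqrt{a^2-1-b^2}\big/\big(\pi(a^2-1)\big)$ where $a^2>1+b^2$, and $\omega=0$ elsewhere. ◇

**Remark 3.2.** For $B=I$ and $k=1$, polynomials $f$ of degree less than $r$ contribute nothing to $F^{(r)}$. After a shift of $A$, Theorem 3.2 therefore contains Heinävaara's inequalities.

For the LR problem, a condition on $f^{(r)}$ alone does not suffice. Take

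$$K(t)=\begin{pmatrix}1+t&2t\\2t&4t\end{pmatrix},\qquad M(t)=\begin{pmatrix}1+t&-2t\\-2t&4t\end{pmatrix}.$$

All coefficient matrices are semi-definite, and the pair is definite for $t>0$. Yet

$$\lambda_1^4+\lambda_2^4=1+4t-10t^2+36t^3+81t^4,$$

which is not convex for small $t>0$. Thus the polynomial form of Stahl's theorem fails. ◇

### 3.2 Laplace transforms

**Theorem 3.3.** *Assume (2.1), and let $\beta>0$. There is a positive measure $\sigma$ on $\mathbb R$ such that*

$$Z(t)\equiv\sum_Se^{-\beta L_S(t)}=\int e^{-tb}\,d\sigma(b)\qquad\text{for all }t\in\mathbb I.\tag{3.2}$$

*If $E\succeq0$, then $\sigma$ is carried by $[0,\infty)$, so that $Z$ is completely monotone.*

*Proof.* Scaling $A$ and $E$, we may assume $\beta=1$. For $x>0$,

$$e^{-x}=\frac1{(r+1)!}\int_0^\infty(a-x)_+^{r+1}e^{-a}\,da.$$

We put $x=L_S(t)$ and differentiate $r$ times under the integral sign. This is allowed because the integrand is $C^r$ in $t$, with derivatives that are $O((1+a)^{r+1}e^{-a})$. By (2.2),

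$$m_r\equiv(-1)^rZ^{(r)}(0)=\int_0^\infty e^{-a}\int b^r\,d\nu_a(b)\,da.$$

Hence all Hankel matrices $(m_{i+j})$ are positive semi-definite. By Hamburger's theorem [21, Chapter III], the $m_r$ are the moments of a positive measure $\sigma$.

Since $Z$ is analytic at $0$, the integral $\int\cosh(tb)\,d\sigma$ is finite for small $t$, and (3.2) holds near $0$. By Landau's theorem [21, Chapter II, §5], a finite endpoint of the interval of convergence of the transform of a positive measure is a singular point. As $Z$ is real analytic on $\mathbb I$, no such endpoint lies in $\mathbb I$. So (3.2) holds on all of $\mathbb I$.

If $E\succeq0$, then $Z$ is bounded on $[0,\infty)\subset\mathbb I$, which forces $\sigma((-\infty,0))=0$. □

**Remark 3.3.** Laplace transforms are log-convex, and $-\beta^{-1}\log Z\to\lambda_1+\dots+\lambda_k$ as $\beta\to\infty$. So the concavity implied by (1.2) is the zero-temperature limit of Theorem 3.3.

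For $B=I$, shifting $A$ recovers Stahl's theorem, and its version for elementary symmetric polynomials [17]. Complete monotonicity passes to pointwise limits. For $K_1,M_1\succeq0$ and $t>0$, it therefore holds for semi-definite $K$ and $M$ as well. ◇

**Remark 3.4.** Let $U,V\in\mathbb R^{n\times m}$ with $U^{\rm T}V=I_m$, and let $K_1,M_1\succeq0$ have null spaces $\operatorname{span}(U)$ and $\operatorname{span}(V)$. As $t\to\infty$,

$$(K+tK_1)^{-1}\to U(U^{\rm T}KU)^{-1}U^{\rm T},\qquad(M+tM_1)^{-1}\to V(V^{\rm T}MV)^{-1}V^{\rm T}.$$

Hence $m$ of the $\lambda_i(t)$ tend to the positive eigenvalues of the structure-preserving projection $H_{\rm SR}$ of [1], and the others tend to $\infty$. Thus $Z$ passes from its value for $H$ to its value for $H_{\rm SR}$ completely monotonically. ◇

### 3.3 The error in the minimization principle

The case $r=0$ of (2.2) turns (1.2) into an identity. Any $n\times k$ matrices with $U^{\rm T}V=I_k$ extend to square matrices with $U^{\rm T}V=I_n$, by [1, Lemma 2.2]. We therefore state the result for square ones.

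**Theorem 3.4.** *Let $K,M\succ0$, and let $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$ be real with $U^{\rm T}V=I_n$. Put $\rho_j=\frac12(u_j^{\rm T}Ku_j+v_j^{\rm T}Mv_j)$. Let $D$ be diagonal with distinct positive entries $d_j$, and put*

$$H_1=\begin{pmatrix}0&VDV^{\rm T}\\UDU^{\rm T}&0\end{pmatrix}.$$

*Suppose that $\lambda_k<a<\lambda_{k+1}$, where $\lambda_{n+1}=\infty$, and that $a$ differs from every $\rho_j$. Then*

$$\sum_{j\le k}\rho_j-\sum_{j\le k}\lambda_j=\sum_{j\le k}(\rho_j-a)_++\sum_{j>k}(a-\rho_j)_++\int_{\mathbb R}\Gamma\big((H_1-bI)^{-1}(aI-H)\big)\,db.\tag{3.3}$$

*Proof.* See appendix A. □

For $k=n$ and large $a$, only the integral remains on the right. It is the exact gap in the trace inequality (3.13) of [1].

### 3.4 Independent variation of $K$ and $M$

Let $K,M\succ0$, and let $K_1,M_1$ be real symmetric. Let $\lambda_i(s,t)$ be the positive eigenvalues for the pair $(K+sK_1,\,M+tM_1)$. They are defined on the open rectangle $\mathbb I_K\times\mathbb I_M$ where both matrices are definite.

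**Theorem 3.5.** *Let $h$ be completely monotone on $(0,\infty)$, with $\int_0^\infty h(u)(1+u)^{-1}du<\infty$, and put*

$$g(x)=\int_0^\infty\frac{h(u)}{x+u}\,du.$$

*Then $\sum_ig(\lambda_i(s,t)^2)$ is a Laplace transform on $\mathbb I_K\times\mathbb I_M$. So is $\sum_i\lambda_i(s,t)^{-p}$ for $0<p\le2$.*

**Theorem 3.6.** *Let $p\in\mathbb R$ and $n\ge2$. The inequalities*

$$(-1)^{j+l}\,\partial_s^j\partial_t^l\sum_{i=1}^n\lambda_i(s,t)^p\ge0\qquad(j,l\ge1)\tag{3.4}$$

*hold on $\mathbb I_K\times\mathbb I_M$ for all $K,M\succ0$ and $K_1,M_1\succeq0$ if and only if $|p|\le2$. For $p>2$, there are such data for which $\sum_i\lambda_i^{-p}$ is not a Laplace transform in $(s,t)$.*

The proofs are in appendix A. They apply the one-parameter theorems to the pencils with metric $B=-(M+\tau M_1)^{-1}$, for values of $\tau$ outside $\mathbb I_M$.

For $p=1$, the sum in (3.4) is the fidelity $\operatorname{trace}(K^{1/2}MK^{1/2})^{1/2}$ of [20], evaluated at the moving pair.

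## 4 Concluding remarks

The monotonicity and concavity that follow from the LR minimization principle are the first two cases of inequalities of every order. Along lines, these extend the theorems of Stahl and Heinävaara to definite pencils. For independent variation of $K$ and $M$, they survive for power sums exactly when $|p|\le2$.

We have not determined all functions $g$ for which the conclusion of Theorem 3.5 holds. The proof of Theorem 3.6 shows that if $g$ is smooth and bounded at infinity, then $xg'(x)$ must be operator monotone. In particular, $g(x)=e^{-\sqrt x}$ is excluded, so Theorem 3.3 itself does not extend to two parameters.

## A Proofs of Theorems 2.1 and 3.4–3.6

A *Pick function* is a holomorphic function on $\mathbb C_+$ with nonnegative imaginary part. We use the following consequence of the Nevanlinna representation [6, Chapter II]. Suppose that a Pick function $G$ has a convergent expansion

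$$G(b)=c_1b+c_0-\sum_{r\ge0}m_rb^{-r-1}$$

for large $|b|$, with real coefficients. Then the $m_r$ are the moments of a positive measure of compact support. This measure is the weak limit of $\pi^{-1}\operatorname{Im}G(x+{\rm i}y)\,dx$ as $y\to0^+$.

***Proof* of Theorem 2.1.**

*Step 1: two Pick functions.* By Lemma 2.1,

$$P(\zeta,b)=\prod_S\Big(a\zeta+b-\sum_{i\in S}\mu_i(\zeta)\Big)$$

is holomorphic on $\mathbb C_-\times\mathbb C$. For $b\in\mathbb C_+$, let $\mathcal Z(b)$ be the multiset of zeros of $P(\cdot,b)$ in $\mathbb C_-$. By item 3 of that lemma, each zero satisfies

$$(a-\alpha)\zeta=\gamma-b\quad\text{for some }\alpha>0,\ \gamma\in\mathbb R,\tag{A.1}$$

with $\gamma\ge0$ if $E\succeq0$. Taking imaginary parts gives

$$0<a-\alpha<a,\qquad\operatorname{Im}\zeta<-\operatorname{Im}b/a.$$

A zero of large modulus satisfies $\zeta\,(L_S(1/\zeta)-a)=b$ for some $S$. Since $L_S(0)\ne a$, all zeros satisfy $|\zeta|\le C(1+|b|)$.

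Thus $\mathcal Z(b)$ stays in a compact subset of $\mathbb C_-$ when $b$ stays in a compact subset of $\mathbb C_+$. By the argument principle, the number of zeros is constant, and

$$G_1(b)=\sum_{\zeta\in\mathcal Z(b)}\frac1\zeta,\qquad G_2(b)=-\sum_{\zeta\in\mathcal Z(b)}\zeta$$

are holomorphic. Both are Pick functions.

*Step 2: expansion at infinity.* Since $|\mu_i(\zeta)|\le C(1+|\zeta|)$, all zeros are large when $|b|$ is large. With $t=1/\zeta$ and $\phi_S=L_S-a$, the factor of $P$ indexed by $S$ is then

$$\zeta b\,\big(t-\phi_S(t)/b\big).$$

For large $|b|$, the equation $t=\phi_S(t)/b$ has exactly one small root $t_S(b)$. It is simple, and $t_S(b)\sim\phi_S(0)/b$. It is never real for nonreal $b$. Testing on the imaginary axis, we see that for $b\in\mathbb C_+$ the point $1/t_S(b)$ lies in $\mathbb C_-$ exactly when $L_S(0)<a$. So $\mathcal Z(b)$ consists of the points $1/t_S(b)$ with $L_S(0)<a$.

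Lagrange inversion [10] gives

$$t_S(b)=\sum_{r\ge0}\frac{(\phi_S^{r+1})^{(r)}(0)}{(r+1)!}\,b^{-r-1},$$

$$-\frac1{t_S(b)}=-\frac b{\phi_S(0)}+\frac{\phi_S'(0)}{\phi_S(0)}+\sum_{r\ge2}\frac{(\phi_S^{r-1})^{(r)}(0)}{(r-1)\,r!}\,b^{-r+1}.$$

Sum over the sets $S$ with $L_S(0)<a$. The measure $\nu_a$ of $G_1$ then satisfies (2.2), and the measure $\eta_a$ of $G_2$ satisfies (2.3).

*Step 3: supports.* By (A.1), each zero satisfies

$$\operatorname{Im}\frac1\zeta\le\frac{a\operatorname{Im}b}{|\gamma-b|^2},\qquad-\operatorname{Im}\zeta=\frac{|\zeta|\operatorname{Im}b}{|\gamma-b|}.$$

If $E\succeq0$ and $\operatorname{Re}b\le-\epsilon<0$, then $|\gamma-b|\ge\epsilon$. So $\operatorname{Im}G_1$ and $\operatorname{Im}G_2$ tend to $0$ locally uniformly along the negative axis. Neither measure has mass there.

*Step 4: the density for $k=1$.* Put $T(b)=(aI-H)^{-1}(H_1-bI)$. Then

$$\chi(\zeta,b)\equiv\det\big(\zeta H+H_1-(a\zeta+b)I\big)=\det(aI-H)\det\big(T(b)-\zeta I\big).$$

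For $\zeta\in\mathbb C_-$, $\chi$ is $\pm P$ times the analogous product over the eigenvalues of $\zeta H+H_1$ in $\mathbb C_+$. The latter product has no zero with $\operatorname{Im}(a\zeta+b)<0$. Hence

$$\mathcal Z(b)=\{\zeta\in\operatorname{eig}(T(b)):\operatorname{Im}(a\zeta+b)<0\}.\tag{A.2}$$

So $\operatorname{Im}G_2(b)$ differs by at most $N\operatorname{Im}b/a$ from the sum of $|\operatorname{Im}\zeta|$ over all eigenvalues of $T(b)$ in $\mathbb C_-$. That sum is continuous in $b$.

For real $\zeta$ and $b$, the number $\chi(\zeta,b)\det B$ is the determinant of a Hermitian matrix. So for real $b$ the spectrum of $T(b)$ is closed under conjugation. Therefore $\pi^{-1}\operatorname{Im}G_2(x+{\rm i}y)\to\Gamma(T(x))$ locally uniformly as $y\to0^+$. This proves (2.4). □

***Proof* of Theorem 3.4.** Apply Theorem 2.1 to single eigenvalues, that is, to one-element sets $S$. By (2.2),

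$$\nu_a(\mathbb R)=\sum_j(a-\lambda_j)_+.$$

We compute $\nu_a$ from (A.2). The matrix $H_1$ has the simple eigenvalues $\pm d_j$, with eigenvectors $z=(v_j^{\rm T},\pm u_j^{\rm T})^{\rm T}$. Away from these points $T(b)$ is nonsingular, and the argument of Step 4 shows that $\nu_a$ has density $\Gamma(T(b)^{-1})$.

Let $d=\pm d_j$ and $\rho=z^{\rm T}Az/z^{\rm T}Bz=\pm\rho_j$. In an eigenbasis of $H_1$, the diagonal entry of $H$ belonging to $z$ is $\rho$. Hence, for some $c\ne0$,

$$\chi(\zeta,b)=c\,\big[(d-b)-(a-\rho)\zeta\big]+O\big(|\zeta|^2+|b-d|^2\big).$$

So exactly one eigenvalue $\zeta(b)$ of $T(b)$ tends to $0$ as $b\to d$. It is holomorphic near $d$ and real for real $b$, and

$$\zeta(b)=\frac{d-b}{a-\rho}+O\big((b-d)^2\big),\qquad a\zeta(b)+b=d-\frac{\rho}{a-\rho}(b-d)+O\big((b-d)^2\big).$$

For $b\in\mathbb C_+$ near $d$, this eigenvalue therefore belongs to $\mathcal Z(b)$ exactly when $0<\rho<a$. In that case it contributes $(a-\rho)/(d-b)$ to $G_1$, plus a holomorphic term that is real on the real axis. This is an atom of mass $a-\rho$. The other eigenvalues stay away from $0$ and contribute the density found above. Consequently

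$$\sum_j(a-\lambda_j)_+=\sum_j(a-\rho_j)_++\int\Gamma\big(T(b)^{-1}\big)\,db.$$

The left side is $ka-\sum_{j\le k}\lambda_j$. Substituting $(a-\rho_j)_+=a-\rho_j+(\rho_j-a)_+$ for $j\le k$ gives (3.3). □

For a real symmetric matrix $X$ and a function $\varphi$ on $(0,\infty)$, let $\Psi_\varphi(X)$ be the sum of $\varphi(-x)$ over the negative eigenvalues $x$ of $X$.

**Lemma A.1.** *Let $X(\tau)=X+\tau Y$ be real symmetric of order $n$, and let $X(t)\succ0$.*

1. *If $Y$ is nonsingular and $g,h$ are as in Theorem 3.5, then*
$$\operatorname{trace}g(X(t))=\int_{\mathbb R}\frac{\Psi_h(X(\tau))}{|t-\tau|}\,d\tau.$$
2. *If $Y\succeq0$ and $\varphi(x)=x^q$ with $0<q<1$, then*
$$\frac d{dt}\operatorname{trace}X(t)^q=\frac{\sin\pi q}\pi\int_{-\infty}^t\frac{\Psi_\varphi(X(\tau))}{(t-\tau)^2}\,d\tau.$$

*Proof.* For $u\ge0$, let $N(\tau,u)$ count the eigenvalues of $X(\tau)$ below $-u$. Let $\gamma_1,\dots,\gamma_n$ be the eigenvalues of $(X(t)+uI)^{-1}Y$. By Sylvester's law of inertia,

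$$N(\tau,u)=\#\{i:1+(\tau-t)\gamma_i<0\}.\tag{A.3}$$

1. For large $R$, (A.3) gives
$$\int_{|\tau-t|<R}\frac{N(\tau,u)}{|t-\tau|}\,d\tau=\sum_i\log(R|\gamma_i|)=\log\frac{R^n|\det Y|}{\det(X(t)+uI)}.$$
Subtracting this from the case $u=0$ and letting $R\to\infty$, we obtain
$$\log\det\big(I+uX(t)^{-1}\big)=\int_{\mathbb R}\frac{N(\tau,0)-N(\tau,u)}{|t-\tau|}\,d\tau.$$
Integrate against the positive measure $-h'(u)\,du$. Since $h(\infty)=0$, Tonelli's theorem turns $\log(1+u/x)$ into $g(x)$, and the numerator on the right into $\Psi_h(X(\tau))$.

2. Now $\gamma_i\ge0$, and (A.3) gives
$$\operatorname{trace}\big((X(t)+uI)^{-1}Y\big)=\sum_i\gamma_i=\int_{-\infty}^t\frac{N(\tau,u)}{(t-\tau)^2}\,d\tau.$$
Integrate against $\pi^{-1}q\sin(\pi q)\,u^{q-1}du$. The left side becomes $q\operatorname{trace}(X(t)^{q-1}Y)$, which is the required derivative. On the right, $\int_0^\infty qu^{q-1}N(\tau,u)\,du=\Psi_\varphi(X(\tau))$. □

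In the remaining proofs we write $K_s=K+sK_1$ and $M_\tau=M+\tau M_1$ for variable $s$ and $\tau$, and take

$$X_s(\tau)=K_s^{1/2}M_\tau K_s^{1/2}.$$

For $\tau\in\mathbb I_M$ this matrix has no negative eigenvalue. For all but finitely many other $\tau$, the matrix $B=-M_\tau^{-1}$ exists and has a positive eigenvalue. The negatives of the negative eigenvalues of $X_s(\tau)$ are then the positive eigenvalues of $B^{-1}(K+sK_1)$. Thus

$$s\mapsto\Psi_\varphi(X_s(\tau))\ \text{ is an eigenvalue sum }\ \textstyle\sum_i\varphi(\ell_i(s))\ \text{ for a pencil satisfying (2.1).}\tag{A.4}$$

***Proof* of Theorem 3.5.** A continuous function $\Phi$ on an open interval or rectangle is a Laplace transform if and only if all matrices $\big(\Phi(\tfrac12(x_i+x_j))\big)_{i,j}$ are positive semi-definite; see [21, Chapter VI, §21] and [4]. This matrix condition is preserved by positive mixtures and by pointwise limits.

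First let $M_1$ be nonsingular. By Lemma A.1,

$$\sum_ig(\lambda_i(s,t)^2)=\int_{\mathbb R\setminus\mathbb I_M}\frac{\Psi_h(X_s(\tau))}{|t-\tau|}\,d\tau.$$

By Bernstein's theorem, $h$ is a positive mixture of exponentials. So (A.4) and Theorem 3.3 show that the numerator is a Laplace transform in $s\in\mathbb I_K$. The factor $|t-\tau|^{-1}=\int_0^\infty e^{-b|t-\tau|}db$ is a Laplace transform in $t\in\mathbb I_M$, because $t-\tau$ has constant sign there. The integrand is therefore a Laplace transform on the rectangle for almost every $\tau$, and hence so is the integral.

For singular $M_1$, replace it by $M_1+\epsilon I$ and let $\epsilon\to0$. Finally, $h(u)=\pi^{-1}\sin(\pi q)\,u^{-q}$ gives $g(x)=x^{-q}$ for $0<q<1$, and $q=1$ follows by taking a limit. □

***Proof* of Theorem 3.6.** Put $q=p/2$ and $\Phi(s,t)=\sum_i\lambda_i(s,t)^p=\operatorname{trace}X_s(t)^q$. The cases $q=0$ and $q=1$ are immediate.

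Let $-1\le q<0$. By Theorem 3.5, $\Phi$ is a Laplace transform. It is bounded for $s,t\ge0$, so its measure is carried by $[0,\infty)^2$. This gives (3.4).

Let $0<q<1$ and $\varphi(x)=x^q$. By Lemma A.1,

$$\partial_t\Phi(s,t)=\frac{\sin\pi q}\pi\int_{\mathbb R\setminus\mathbb I_M}\frac{\Psi_\varphi(X_s(\tau))}{(t-\tau)^2}\,d\tau,$$

and $\tau<t$ throughout the domain of integration. The function $-\varphi$ is $r$-monotone for every $r$. By (A.4), Theorem 3.2 and Lemma 2.1,

$$(-1)^{j-1}\partial_s^j\Psi_\varphi(X_s(\tau))\ge0\qquad(j\ge1).$$

Also $(-1)^{l-1}\partial_t^{l-1}(t-\tau)^{-2}>0$. The corresponding finite differences have the same signs and pass through the integral. Since $\Phi$ is smooth, (3.4) follows.

Now let $|q|>1$. For $M=I$ and any smooth $g$,

$$\partial_t\operatorname{trace}g(X_s(t))\big|_{t=0}=\operatorname{trace}\big(M_1\psi(K_s)\big),\qquad\psi(x)=xg'(x).$$

Thus nonnegativity of $\partial_s\partial_t\operatorname{trace}g(X_s(t))$ for all data of order $n$ forces $\psi$ to be matrix monotone of order $n$.

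For $g(x)=x^q$, take $n=2$, $K=\operatorname{diag}(1,y)$ with $y=e^{2\theta}\ne1$, $K_1=(1,1)^{\rm T}(1,1)$ and $M_1=vv^{\rm T}$. Then $\partial_s\partial_t\Phi(0,0)=v^{\rm T}\mathcal Lv$, where $\mathcal L$ is the matrix of divided differences of $\psi(x)=qx^q$ at $1$ and $y$. We have

$$\det\mathcal L=q^2y^{q-1}\Big(q^2-\frac{\sinh^2q\theta}{\sinh^2\theta}\Big)<0.$$

So some $v$ violates (3.4) with $j=l=1$. For $n>2$, append constant blocks.

If $q<-1$, this $\Phi$ is bounded for $s,t\ge0$. Were it a Laplace transform, its measure would be carried by $[0,\infty)^2$, and (3.4) would hold. This proves the last assertion. □

## References

[1] Z. Bai and R.-C. Li. Minimization principles for the linear response eigenvalue problem I: Theory. *SIAM J. Matrix Anal. Appl.*, 33:1075–1100, 2012.

[2] D. Bessis, P. Moussa, and M. Villani. Monotonic converging variational approximations to the functional integrals in quantum statistical mechanics. *J. Math. Phys.*, 16:2318–2325, 1975.

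[3] R. Bhatia and T. Jain. On symplectic eigenvalues of positive definite matrices. *J. Math. Phys.*, 56:112201, 2015.

[4] A. Devinatz. The representation of functions as Laplace–Stieltjes integrals. *Duke Math. J.*, 22:185–191, 1955.

[5] T. H. Dinh, C. T. Le, and T. D. Vuong. Positive planar measures for spectral pinching and the corrected BMV conjecture. arXiv:2610.31851, 2026.

[6] W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation.* Springer, 1974.

[7] H. Epstein. Remarks on two theorems of E. Lieb. *Comm. Math. Phys.*, 31:317–325, 1973.

[8] A. Eremenko. Herbert Stahl's proof of the BMV conjecture. arXiv:1312.6003, 2013.

[9] P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

[10] I. M. Gessel. Lagrange inversion. *J. Combin. Theory Ser. A*, 144:212–249, 2016.

[11] K. He, J. Saunderson, and H. Fawzi. Operator convexity along lines, self-concordance, and sandwiched Rényi entropies. arXiv:2502.05627, 2025.

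[12] O. Heinävaara. Tracial joint spectral measures. *Invent. Math.*, 239, 2025. Numbering as in arXiv:2310.03227.

[13] F. Hiai. Concavity of certain matrix trace and norm functions. *Linear Algebra Appl.*, 439:1568–1589, 2013.

[14] T. Kato. *Perturbation Theory for Linear Operators.* Springer, second edition, 1976.

[15] J. Kovač-Striko and K. Veselić. Trace minimization and definiteness of symmetric pencils. *Linear Algebra Appl.*, 216:139–158, 1995.

[16] E. H. Lieb and R. Seiringer. Equivalent forms of the Bessis–Moussa–Villani conjecture. *J. Stat. Phys.*, 115:185–190, 2004.

[17] E. H. Lieb and R. Seiringer. Further implications of the Bessis–Moussa–Villani conjecture. arXiv:1206.0460, 2012.

[18] L. Paunescu, F. Radulescu, and A. Thom. The Bessis Moussa Villani conjecture in finite von Neumann algebras. arXiv:2611.23122, 2026.

[19] H. R. Stahl. Proof of the BMV conjecture. *Acta Math.*, 211:255–290, 2013.

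[20] A. Uhlmann. On "partial" fidelities. *Rep. Math. Phys.*, 45:407–418, 2000.

[21] D. V. Widder. *The Laplace Transform.* Princeton University Press, 1941.
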